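\documentclass[a4paper,fleqn,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\de}{\stackrel{d}{=}}
\newcommand{\dl}{d_{\mathrm L}}
\newcommand{\bx}{\bar X^{(a)}}
\newcommand{\bs}{\bar S^{(a)}}
\newcommand{\lr}{\mathscr R}

\begin{document}

\title[Suprema in heavy traffic]{An elementary proof of the heavy-traffic
transfer theorem for suprema of L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $X^{(a)}$, $a>0$, be L\'evy processes with negative means, and let
$\Delta(a)$ be a normalization for which $\Delta(a)X^{(a)}_1\to0$ in
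probability as $a\downarrow0$. We show that
$\Delta(a)\sup_{t\ge0}X^{(a)}_t$ converges in distribution if and only if
$\Delta(a)\max_{n\ge0}X^{(a)}_n$ does, and that the limits agree. This
includes the main theorem of Kosi\'nski, Boxma and Zwart, who used the strong
Markov property and a functional limit theorem. The proof given here needs
neither. It consists of a union bound over three events and a first-passage
decomposition on a grid, and it gives an explicit bound on the L\'evy distance
between the two suprema.
\end{abstract}

\maketitle

\section{Introduction}
Consider a family of L\'evy processes $X^{(a)}$, $a>0$, whose means
$\ee X^{(a)}_1$ are negative and approach zero as $a\downarrow0$. Each process
has a finite all-time supremum $\bx$. Sampled at integer times it becomes a
random walk, whose maximum may miss the highest points of the path. Can the
difference be seen in the limit?

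The question matters in queueing theory. Maxima of random walks describe
stationary waiting times in the $GI/GI/1$ queue, suprema of L\'evy processes
describe stationary workloads in fluid queues, and a vanishing mean
corresponds to heavy traffic. Many limit theorems are available for random
walks; see, e.g., Kingman \cite{Kingman}, Boxma and Cohen \cite{BC}, and Shneer
and Wachtel \cite{SW}. Kosi\'nski, Boxma and Zwart \cite[Theorem 1]{KBZ}
transferred such results to continuous time. They proved that if
$\Delta(a)X^{(a)}_1\to0$ almost surely, then the two suprema, multiplied by
$\Delta(a)$, have the same limit law whenever either has one.

Their proof, which is the only earlier one we know of, follows Willekens
\cite{Willekens} and Maulik and Zwart \cite{MZ}. The strong Markov property at
a first-passage time reduces the problem to showing that
$\Delta(a)\inf_{t\le1}X^{(a)}_t$ is small. To do so, they pass from convergence
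at time $1$ to convergence of finite-dimensional distributions, then to
convergence in $D[0,1]$ by a theorem of Skorokhod \cite{Skorokhod}, and finally
to the infimum by the continuous mapping theorem.

The purpose of this note is to replace these steps by a direct estimate. After
a first passage, only the increment up to the next integer matters, so the
infimum of the path is not needed. That increment is distributed as a
nonnegative constant plus three terms, each of which exceeds $\eps$ in absolute
value with probability at most $\pp(|X_1|>\eps)$. Consequently, for every
L\'evy process $X$, every $x\in\rr$ and every $\eps>0$,
\[
\bigl(1-3\,\pp(|X_1|>\eps)\bigr)\,\pp\Bigl(\sup_{t\ge0}X_t>x+3\eps\Bigr)
\le\pp\Bigl(\sup_{n=0,1,\dots}X_n>x\Bigr).
\]
Both directions of the theorem follow at once. The argument uses no strong
Markov property, topology on paths, characteristic functions or previously
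known maximal inequality. It does borrow two ideas: the classical
first-passage decomposition of L\'evy and Ottaviani, and the concentration
points of Montgomery-Smith \cite{MS}. Remark~\ref{rem:credit} gives the
details.

Section~\ref{PRE} sets up the notation. Section~\ref{MR} states the theorem and
gives the whole proof. Section~\ref{SI} illustrates it with a rate of
approximation under a moment condition and with the stable case.

\section{Preliminaries and notation}
\label{PRE}
By a L\'evy process we mean a real-valued process $X=\{X_t:t\ge0\}$ with
$X_0=0$, stationary independent increments and c\`adl\`ag paths. Deterministic
processes are allowed. The letter $n$ always denotes an integer, and
$\lceil t\rceil$ is the least integer not smaller than $t$. We put
\[
\bar X=\sup_{t\ge0}X_t,\qquad \bar S=\sup_{n\ge0}X_n .
\]
If $\ee X_1<0$, then $X$ drifts to $-\infty$, so both suprema are almost surely
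finite and the second is attained.

The \emph{L\'evy distance} $\dl(U,V)$ between the laws of real random variables
$U$ and $V$ is the infimum of those $h>0$ for which
\[
\pp(U>x+h)-h\le\pp(V>x)\le\pp(U>x-h)+h\qquad\text{for all }x\in\rr .
\]
It is the usual metric for convergence in distribution on the line
\cite[\S9]{GK}.

\section{Main theorem}
\label{MR}
\begin{theorem}
\label{thm:main}
Let $X^{(a)}$, $a>0$, be L\'evy processes with $\ee X^{(a)}_1<0$, and let
$S^{(a)}$ be a random walk started at $0$ whose i.i.d.\ steps have the law of
$X^{(a)}_1$. Write $\bx=\sup_{t\ge0}X^{(a)}_t$ and
$\bs=\max_{n\ge0}S^{(a)}_n$. Suppose that $\Delta(a)\ge0$ and that
$\Delta(a)X^{(a)}_1\to0$ in probability as $a\downarrow0$. Then
\begin{equation}
\label{eq:merge}
\dl\bigl(\Delta(a)\bx,\Delta(a)\bs\bigr)\to0\quad\text{as}\quad a\downarrow0 .
\end{equation}
In particular, for every random variable $\lr$,
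\begin{equation}
\label{eq:main}
\Delta(a)\bs\dto\lr\iff\Delta(a)\bx\dto\lr,\quad\text{as}\quad a\downarrow0 .
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 1]{KBZ}, which obtains
\eqref{eq:main} assuming in addition that $\ee X^{(a)}_1\uparrow0$ and that
$\Delta(a)X^{(a)}_1\to0$ almost surely. The convention $\Delta(a)\ge0$ loses
nothing: since $\dl(-U,-V)=\dl(U,V)$, statement \eqref{eq:merge} depends only
on $|\Delta(a)|$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be any L\'evy process, let $\eps>0$, and put $p=\pp(|X_1|>\eps)$. We
show that
\begin{equation}
\label{eq:key}
(1-3p)\,\pp(\bar X>x+3\eps)\le\pp(\bar S>x)\le\pp(\bar X>x),\qquad x\in\rr .
\end{equation}
The second inequality holds because $\bar S\le\bar X$. For the first, fix an
integer $m\ge0$ and let $G=\{k2^{-m}:k=0,1,\dots\}$ and $G_0=G\cap[0,1)$.

\smallskip
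\emph{One increment.} For $t\in G_0$, the variables $X_t$ and $X_t-X_1$ are
independent and their difference is $X_1$, so
\[
p=\int_\rr\pp(|X_t-c|>\eps)\,\pp(X_t-X_1\in dc).
\]
Hence there is a number $c_t$ with $\pp(|X_t-c_t|>\eps)\le p$. Choose $r$ in
the finite set $G_0$ so that $c_r$ is smallest. Given $s\in G_0$, let
$u\in G_0$ be the fractional part of $r+s$. Then
\begin{equation}
\label{eq:identity}
X_s\de X_{r+s}-X_r=(X_{r+s}-X_u)+(X_u-c_u)+(c_r-X_r)+(c_u-c_r).
\end{equation}
The first bracket is either zero or distributed as $X_1$. Thus each of the
first three brackets is below $-\eps$ with probability at most $p$. The fourth
is nonnegative, and so
\begin{equation}
\label{eq:increment}
\pp(X_s<-3\eps)\le3p,\qquad s\in G_0 .
\end{equation}

\smallskip
\emph{First passage.} Let $\tau$ be the first $t\in G$ with $X_t>x+3\eps$, and
let $\tau=\infty$ if there is none. For each fixed $t\in G$, the increment
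$X_{\lceil t\rceil}-X_t$ is independent of $\{\tau=t\}$ and has the law of
$X_s$ with $s=\lceil t\rceil-t\in G_0$. By \eqref{eq:increment},
\[
\pp(\bar S>x)\ge\sum_{t\in G}
\pp\bigl(\tau=t,\ X_{\lceil t\rceil}-X_t\ge-3\eps\bigr)
\ge(1-3p)\,\pp\Bigl(\sup_{t\in G}X_t>x+3\eps\Bigr).
\]
As $m\to\infty$, the last event increases to $\{\bar X>x+3\eps\}$ by
right-continuity of the paths. This proves \eqref{eq:key}.

\smallskip
\emph{Conclusion.} Take $X=\Delta(a)X^{(a)}$, for which $\bar X=\Delta(a)\bx$
and $\bar S\de\Delta(a)\bs$. By \eqref{eq:key} and the definition of $\dl$,
\begin{equation}
\label{eq:levy}
\dl\bigl(\Delta(a)\bx,\Delta(a)\bs\bigr)
\le3\max\bigl\{\eps,\ \pp(|\Delta(a)X^{(a)}_1|>\eps)\bigr\}.
\end{equation}
Letting $a\downarrow0$ and then $\eps\downarrow0$ gives \eqref{eq:merge}, and
the triangle inequality gives \eqref{eq:main}.
\end{proof}

\begin{remark}
\label{rem:credit}
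The first-passage step is the argument behind the L\'evy--Ottaviani
inequalities. It is a discrete counterpart of the step taken in
\cite{KBZ,MZ,Willekens}.

Estimate \eqref{eq:increment} is a one-sided, real-valued relative of the
inequality
\[
\pp(\|S_j\|>10\eps)\le3\,\pp(\|S_k\|>\eps),\qquad j\le k,
\]
proved by Montgomery-Smith \cite[Theorem 1]{MS} for partial sums of i.i.d.\
vectors in a Banach space. Finding the centres $c_t$ by conditioning is an idea
from that paper. There the centres are shown to be almost additive and are then
controlled by an induction along Euclid's algorithm; here this work is done by
\eqref{eq:identity}. Lata{\l}a \cite{Latala} independently obtained the
inequality with other constants, as reported in \cite{MS} and
\cite[Section 4]{HM}. We have not been able to consult his preprint. As we
recall it, his argument also selects an extremal centre, and we claim no
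priority for that device.
\end{remark}

\begin{remark}
The condition $\Delta(a)X^{(a)}_1\to0$ cannot be omitted. Let $B$ be a standard
Brownian motion, $X^{(a)}_t=a(B_t-t)$ and $\Delta(a)=1/a$. Then
$\ee X^{(a)}_1\uparrow0$, and the laws of $\Delta(a)\bx$ and $\Delta(a)\bs$ do
not depend on $a$. The first is exponential. The second has an atom at $0$,
because $\sum_{n\ge1}\pp(B_n>n)\le\frac12\sum_{n\ge1}e^{-n/2}<1$.
\end{remark}

\section{Special instances}
\label{SI}
We close with two illustrations, neither of which is needed for the proof
above. In both, $X$ is a nondeterministic L\'evy process with $\ee X_1=0$, and
$X^{(a)}_t=X_t-at$. Theorem~\ref{thm:main} then applies to every positive
$\Delta(a)$ that tends to $0$.

\subsection{Processes with a finite moment}
Since \eqref{eq:levy} holds for each fixed $a$, a moment condition yields a
rate.

\begin{proposition}
\label{prop:rate}
If $\ee|X_1|^q<\infty$ for some $q\ge1$, then for all $a>0$ and $\Delta(a)>0$,
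\[
\dl\bigl(\Delta(a)\bx,\Delta(a)\bs\bigr)
\le3\bigl(\Delta(a)^q\,\ee|X_1-a|^q\bigr)^{1/(q+1)} .
\]
\end{proposition}

\begin{proof}
Define $\eps>0$ by $\eps^{q+1}=\Delta(a)^q\,\ee|X_1-a|^q$. Markov's inequality
gives $\pp(|\Delta(a)X^{(a)}_1|>\eps)\le\eps$. Now use \eqref{eq:levy}.
\end{proof}

\begin{remark}
With finite variance and the classical normalization $\Delta(a)=a$, the
distance is $O(a^{2/3})$. We do not claim that this rate is optimal.
\end{remark}

\subsection{Asymptotically stable processes}
The following application is due to Kosi\'nski, Boxma and Zwart
\cite[Proposition 2]{KBZ}.

\begin{proposition}
Suppose that $X_n/d(n)\dto\mathscr L_1$ for positive constants $d(n)\to\infty$,
where $\mathscr L$ is a nondeterministic stable L\'evy process of index
$\alpha\in(1,2]$. Let the integers $n(a)\to\infty$ satisfy
$an(a)/d(n(a))\to1$ as $a\downarrow0$. Then
\[
\frac{1}{d(n(a))}\sup_{t\ge0}(X_t-at)\dto\sup_{t\ge0}(\mathscr L_t-t)
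\quad\text{as}\quad a\downarrow0 .
\]
\end{proposition}

\begin{proof}
The main theorem of \cite{SW} is this statement with $\max_{n\ge0}(X_n-an)$ in
place of $\sup_{t\ge0}(X_t-at)$. Apply Theorem~\ref{thm:main} with
$\Delta(a)=1/d(n(a))$.
\end{proof}

\end{document}
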